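\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1in]{geometry}
\def\bfx{{\bf x}}
\def\NN{\mathcal{N}}
\def\cA{\mathcal{A}}
\def\cS{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[]{\emph{#1.}}}{\hfill$\Box$\end{trivlist}}

\begin{document}
\title{ReLU Networks with Two or More Hidden Layers can Beat the Rate $O(1/n)$ when Approximating Kolmogorov-Lipschitz Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function on $[0,1]^d$ is Kolmogorov-Lipschitz (KL) if it has a Lipschitz outer function in the Kolmogorov Superposition Theorem. Lai and Shen proved that ReLU networks with two hidden layers of width $(2d+1)dn$ approximate KL functions uniformly at the rate $O(1/n)$. We first show that the same depth and width give the rate $O(n^{-1-1/(4d+5)^2})$, with no further assumption. Next we show that three hidden layers of comparable width give the rate $O(1/n^2)$, with the same constant as Lai and Shen, which is quadratic in $d$. Deep networks with their $(6d+2)n$ parameters give $O(\log n/n^2)$. Finally we prove lower bounds with no restriction on the weights. In the worst case over the inner functions, the last two rates are optimal, and the exponent for two hidden layers is at most $1+5/(d-1)$. Hence three is the least number of hidden layers for which an exponent larger than $1$ can hold in all dimensions.
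\end{abstract}

\section{Introduction}
Approximation by neural networks on the classical smoothness classes is now well understood, and it suffers from the curse of dimensionality. For example, ReLU networks of width $O(n)$ and depth $O(L)$ approximate a function of H\"older smoothness $s$ on $[0,1]^d$ at the rate $(n^2L^2\log n)^{-s/d}$, and the exponent cannot be improved. See \cite{Y18,SYZ22,N26}. A rate which does not deteriorate with $d$ requires another kind of assumption. Barron's condition on the Fourier transform \cite{B93} is the best known example. A second one comes from the Kolmogorov Superposition Theorem (KST), which we use in the form of Lorentz \cite{L66}.

\begin{theorem}[Kolmogorov Superposition Theorem]
\label{KST}
Let $d\ge2$. There are numbers $\lambda_1,\dots,\lambda_d\in(0,1]$ and strictly increasing H\"older continuous functions $\phi_0,\dots,\phi_{2d}:[0,1]\to[0,1]$ such that each $f\in C([0,1]^d)$ can be written, for some $g\in C[0,d]$, as
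\begin{equation}
\label{repres}
f(\bfx)=\sum_{q=0}^{2d}g(z_q(\bfx)),\qquad z_q(\bfx)=\sum_{i=1}^d\lambda_i\phi_q(x_i).
\end{equation}
\end{theorem}

Lai and Shen \cite{LS21} call $f$ Kolmogorov-Lipschitz (KL) if the outer function $g$ is Lipschitz, say with constant $C_f$. They replace $g$ by a linear spline with $dn$ knots and each inner function $\phi_q$ by a linear spline with $n$ knots. The resulting class $\mathcal K_{n,n}$ consists of ReLU networks with two hidden layers of width $(2d+1)dn$. Many weights are shared, so that there are only $(6d+2)n$ parameters. Their main theorem is the following, where $\dist$ denotes distance in the uniform norm on $[0,1]^d$.

\begin{theorem}[Lai and Shen \cite{LS21}]
\label{LS}
Every KL function $f$ satisfies $\dist(f,\mathcal K_{n,n})\le C_f(2d+1)^2/n$.
\end{theorem}

Earlier constructions of ReLU networks from the KST are due to Montanelli and Yang \cite{MY20} and Schmidt-Hieber \cite{SH21}. Their exponents tend to zero as $d\to\infty$. In a later paper \cite{LS24}, Lai and Shen obtained the rate $O(1/n^2)$ when $g\in C^2$, but there the inner functions are kept exactly and the approximants are not ReLU networks. The best bound for the KL class that we know is that of He \cite{H23}, namely $O(n^{-2}L^{-1})$ for width $O(n)$ and depth $O(L)$. It comes from composing two spline networks, each with at least two hidden layers, so it does not reach networks with two or three hidden layers. The very deep networks of \cite{Y18,SYZ22,N26} apply to $g$. For the inner functions, however, those theorems give an exponent proportional to the H\"older exponent, which in Lorentz's construction tends to zero with the dimension (cf. \cite{LS24}).

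In this paper we improve Theorem~\ref{LS} at every depth, for the same functions and in the same norm. For networks of width $O(d^2n)$ our results are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
hidden layers & earlier upper bound & our upper bound & our lower bound\\ \hline
$2$ & $n^{-1}$ \cite{LS21} & $n^{-1-1/(4d+5)^2}$ & $n^{-1-5/(d-1)}$\\
$3$ & $n^{-1}$ \cite{LS21} & $n^{-2}$ & $n^{-2}$\\
$L\ge4$ & $n^{-2}L^{-1}$ \cite{H23} & $n^{-2}L^{-2}\log(nL)/\log n$ & $n^{-2}L^{-2}$
\end{tabular}
\end{center}
The upper bounds hold for all inner functions allowed by Theorem~\ref{KST}. The lower bounds in the table concern the worst inner functions with a given H\"older bound. The main contribution is the first row. With two hidden layers there is no room to compute $z_q$ accurately before $g$ is applied. Nevertheless, we can correct the network of Lai and Shen by adding $o(n)$ neurons to each layer, and gain a power of $n$.

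The paper is organized as follows. Section~\ref{sec2} fixes the notation. Section~\ref{sec3} treats two hidden layers. Section~\ref{sec4} treats three or more hidden layers, and also functions outside the KL class. Section~\ref{sec5} contains the lower bounds and closes with remarks on what remains open. The earlier ideas used in each proof are credited where they appear.

\section{KL Functions and ReLU Neural Networks}
\label{sec2}
Throughout, $d\ge2$ and $Q=2d+1$. We fix $\lambda_i\in(0,1]$ and strictly increasing functions $\phi_q:[0,1]\to[0,1]$ with
\begin{equation}
\label{holder}
|\phi_q(x)-\phi_q(y)|\le H|x-y|^\alpha,\qquad 0<\alpha\le1 .
\end{equation}
A KL function is a function (\ref{repres}) whose outer function has Lipschitz constant $C_f<\infty$. We extend $g$ to $\mathbb R$ by its values at $0$ and $d$. The inner functions are called \emph{universal} if every continuous $f$ has a representation (\ref{repres}). Our upper bounds do not use universality.

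Let $\sigma(t)=\max(t,0)$. We write $\NN(w,L)$ for the set of functions computed by ReLU networks with $L$ hidden layers of at most $w$ neurons each and an affine output. The weights are arbitrary, and there are no skip connections. All splines are continuous and piecewise linear. We use two standard facts freely. A spline on $[t_0,t_m]$ with knots $t_0<\dots<t_m$ is a constant plus a combination of the $m$ functions $\sigma(t-t_j)$, $j<m$. A value can be carried through a layer by two neurons, since $t=\sigma(t)-\sigma(-t)$. The letters $c,C$ denote positive constants which may change from line to line.

\section{Approximation via Two Hidden Layers}
\label{sec3}
Our first result uses exactly the depth and the width of Theorem~\ref{LS}.

\begin{theorem}
\label{two}
There is a constant $C=C(d,\alpha,H)$ such that every KL function $f$ satisfies
\begin{equation}
\dist\bigl(f,\NN((2d+1)dn,\,2)\bigr)\le C\,C_f\,n^{-1-1/(4d+5)^2},\qquad n\ge1 .
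\end{equation}
\end{theorem}

The idea is as follows. After the cube is divided according to the fine structure of the inner functions, the error of the spline network can be read from finitely many tables. One neuron for each table entry would be too expensive. We therefore fold each table, so that one neuron of the second layer serves many entries, and we let additional neurons of the first layer supply the entry which is needed at the point $\bfx$. Both the division and the folding produce products. We begin by showing that one layer can form such products cheaply.

\subsection{Products in One Layer}
Fix a nondecreasing $\Theta\in C^\infty(\mathbb R)$ with $\Theta(t)=0$ for $t\le0$ and $\Theta(t)+\Theta(1-t)=1$ for all $t$. Let
$$
\psi(t)=\Theta(1+t)-\Theta(t)=\Theta(1+t)\Theta(1-t).
$$
Then $\psi\ge0$, $\psi(0)=1$, $\psi(t)=0$ for $|t|\ge1$, and $\sum_{l\in\mathbb Z}\psi(t-l)=1$. We call a function on $[0,1]^d$ \emph{$R$-tame} if its uniform norm and its Lipschitz constant are at most $R$.

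The next lemma combines the representation of functions by ridge functions through the Radon transform (cf. \cite{I91}) with Maurey's sampling argument (cf. \cite{B93}). What matters for us is that the cost is linear in $|I|$ and only polylogarithmic in $R$.

\begin{lemma}
\label{product}
For each $r\ge1$ there is $C=C(r,d)$ with the following property. Let $R\ge3$, $1/R\le\eta\le1$, and let $I$ be a set of at most $R$ integers. Let $s,y_1,\dots,y_r$ and $a_l$, $l\in I$, be $R$-tame functions with $|a_l|\le1$. Then
$$
F=\Theta(y_1)\cdots\Theta(y_r)\sum_{l\in I}a_l\,\psi(s-l)
$$
is uniformly within $\eta$ of a $CR^C$-tame linear combination of at most $C|I|\eta^{-3}(\log R)^C$ functions $\sigma(v)$, where each $v$ is in the span of $1$, $s$, the $y_i$ and the $a_l$.
\end{lemma}

\begin{proof}
We may assume that $r$ is odd, by appending a factor $\Theta(1)$. The functions $\zeta_0(y)=\Theta(y)-\Theta(y-1)$ and $\zeta_1(y)=\Theta(y-1)-\Theta(y/2-1)$ have compact support. With $J=\lceil\log_2R\rceil$, telescoping gives
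$$
\Theta(y)=\zeta_0(y)+\sum_{j=0}^{J-1}\zeta_1(2^{-j}y),\qquad y\le R .
$$
Fix $b\in C_c^\infty(\mathbb R)$ with $b(a)=a$ on $[-1,1]$. Then $F$ is a sum of $(J+1)^r$ functions of the form
$$
F_0=\sum_{l\in I}\Psi(v_l),\qquad v_l=(s-l,\ a_l,\ 2^{-j_1}y_1,\dots,2^{-j_r}y_r),\quad j_i\ge0,
$$
where $\Psi=\psi\otimes b\otimes\zeta_{e_1}\otimes\cdots\otimes\zeta_{e_r}$ is one of $2^r$ fixed functions in $C_c^\infty(\mathbb R^m)$, $m=r+2$.

Since $m$ is odd, the Radon inversion formula (see \cite{H99}) reads
$$
\Psi(v)=\int_{\mathbb S^{m-1}}p_\theta(\theta\cdot v)\,d\theta,\qquad
p_\theta(t)=c_m\frac{d^{m-1}}{dt^{m-1}}\int_{\theta\cdot u=t}\Psi(u)\,du ,
$$
where $d\theta$ is the uniform probability measure and $c_m$ is a constant. Thus there is $A=A(r)$ such that $p_\theta$ vanishes outside $(-A,A)$ and $|p_\theta|,|p_\theta'|\le A$. For $0<\epsilon\le1$, let $q_\theta$ be the spline which interpolates $p_\theta$ on $\lceil1/\epsilon\rceil$ equal subintervals of $[-A,A]$ and vanishes elsewhere. It obeys the same bounds, it is a combination of $\lceil1/\epsilon\rceil+1$ shifts of $\sigma$, and $|p_\theta-q_\theta|\le C\epsilon$. Put
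$$
G_\theta=\sum_{l\in I}q_\theta(\theta\cdot v_l),\qquad w(\theta)=\min(R,1/|\theta_1|),\qquad Z=\int w(\theta)\,d\theta .
$$
As $m\ge3$, the coordinate $\theta_1$ has a bounded density, and so $Z\le C\log R$.

Fix $\bfx$. Since $|a_l|\le1$, the condition $|\theta\cdot v_l(\bfx)|<A$ confines $\theta_1l$ to an interval of length $2A+2$ which does not depend on $l$. Hence it holds for at most $Cw(\theta)$ indices $l\in I$. It follows that
$$
|G_\theta|\le Cw(\theta),\qquad \Bigl|F_0-\int G_\theta\,d\theta\Bigr|\le C\epsilon Z .
$$

Now draw $\theta$ with density $w/Z$. The random function $ZG_\theta/w(\theta)$ has mean $\int G_\theta\,d\theta$, is bounded by $CZ$, and has Lipschitz constant at most $CZR^2$. By Hoeffding's inequality, the average of $\nu$ independent copies differs from the mean by more than $\epsilon Z$ at a given point with probability at most $2e^{-c\nu\epsilon^2}$. A grid of mesh $\epsilon/R^2$ has at most $(CR^2/\epsilon)^d$ points. So for $\nu=\lceil C\epsilon^{-2}\log(R/\epsilon)\rceil$, some average is within $\epsilon Z$ of the mean on this grid. By the Lipschitz bound, it is within $C\epsilon Z$ of $F_0$ on the whole cube.

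Take $\epsilon=c\eta(\log R)^{-r-1}$ and add the $(J+1)^r$ averages. The error is at most $\eta$, and there are at most $(J+1)^r\nu|I|(\lceil1/\epsilon\rceil+1)$ terms $\sigma(v)$. The sum is bounded by $2$, since $|F|\le1$, and its Lipschitz constant is at most $C(J+1)^rZR^2$.
\end{proof}

\subsection{Construction of the Network}
\begin{proof}[Proof of Theorem~\ref{two}]
We may assume $C_f=1$. For a large integer $K$, let
$$
N=K^{(4d+5)^2},\qquad M=KN,\qquad B=K^{4d+9},\qquad T=M/B .
$$
Note that $K$ divides $T$. We shall prove that for $K\ge K_0(d,\alpha,H)$ and each $q$,
\begin{equation}
\label{claim}
\dist\bigl(g(z_q),\NN(2dN,2)\bigr)\le C/M .
\end{equation}
The theorem follows for large $n$ by taking the largest $K$ with $2N\le n$ and placing the $Q$ networks side by side. For bounded $n$, the constant $Qg(0)$ has error at most $Qd$, which is enough.

\smallskip\noindent\emph{Step 1. The spline network.}
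Let $u_i(x_i)=M\lambda_i\phi_q(x_i)$, extended continuously to $\mathbb R$ with slope $M$ outside $[0,1]$. Let $u=\sum_iu_i$ and $G(t)=Mg(t/M)$. Then $G$ is $1$-Lipschitz, and we must approximate $G(u)$ on the cube with error at most $C$. Define nodes $t_{i,k}=u_i^{-1}(k)$, $k\in\mathbb Z$. By (\ref{holder}),
\begin{equation}
\label{spacing}
((H+1)M)^{-1/\alpha}\le t_{i,k+1}-t_{i,k}\le2,\qquad -1\le t_{i,0}\le0,\qquad t_{i,M}\ge1 .
\end{equation}
Let $\cS_i$ be the space of splines in $x_i$ with knots $t_{i,Kj}$, $j\in\mathbb Z$, and let $\cS=\cS_1+\dots+\cS_d$. On the cube, $\cS$ is spanned by $1$ and $dN$ neurons, which we put in the first layer. Below we define elements of $\cS_i$ by prescribing affine functions on disjoint closed intervals whose endpoints are knots. The value at every remaining knot is then taken to be zero.

Let $s_i\in\cS_i$ interpolate $u_i$ at the knots, and let $s=\sum_is_i$. Then $|u-s|\le dK$, and $0\le s\le dM$ on the cube. Let $S$ be the spline which interpolates $G$ at the multiples of $K$. It is $1$-Lipschitz, and $|G-S|\le K$. The function $S(s)$ uses $dN$ neurons in the second layer. This is the construction of \cite{LS21}. It remains to approximate the residual $G(u)-S(s)$, which is of size $O(K)$.

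For $A\in\{1,T\}$, let $\ell^A_{i,k}$ be the affine function of $x_i$ which is $0$ at $t_{i,A(k-1)}$ and $1$ at $t_{i,Ak}$. Let
\begin{equation}
\label{beta}
\beta^A_{i,k}=\Theta(\ell^A_{i,k})-\Theta(\ell^A_{i,k+1})=\Theta(\ell^A_{i,k})\,\Theta(1-\ell^A_{i,k+1}).
\end{equation}
These functions are nonnegative, their sum over $k$ is $1$, and $\beta^A_{i,k}\ne0$ implies $|u_i-Ak|<A$.

\smallskip\noindent\emph{Step 2. Reduction to tables.}
For a residue $p$ modulo $5K$, let $\chi_{i,p}=\sum_{k\equiv p}\beta^1_{i,k}$. For $k\equiv p$, write $j=\lfloor k/K\rfloor$ and
$$
I_k=[t_{i,K(j-1)},t_{i,K(j+1)}]\ \subset\ I_k^*=[t_{i,K(j-2)},t_{i,K(j+2)}].
$$
The function $\beta^1_{i,k}$ is supported in $I_k$. The intervals $I_k^*$ are disjoint, because $j$ runs through one residue class modulo $5$. Let $y_1,y_2,Z_{i,p}\in\cS_i$ be equal to $\ell^1_{i,k}$, $1-\ell^1_{i,k+1}$ and $k$, respectively, on each $I_k^*$. Let $y_3\in\cS_i$ be equal to $1$ on each $I_k$, so that it vanishes outside the union of the $I_k^*$. By (\ref{beta}),
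$$
\chi_{i,p}=\Theta(y_1)\Theta(y_2)\Theta(y_3),\qquad\hbox{and}\qquad |u_i-Z_{i,p}|<1\ \hbox{ wherever }\chi_{i,p}\ne0 .
$$

For a vector of residues ${\bf p}=(p_1,\dots,p_d)$, put $\chi_{\bf p}=\prod_i\chi_{i,p_i}$ and $e_{\bf p}=\sum_iZ_{i,p_i}-s\in\cS$. Wherever $\chi_{\bf p}\neq0$ we have $|u-s-e_{\bf p}|\le d$, and hence $|e_{\bf p}|\le2dK$. Therefore the functions
$$
\Gamma_{{\bf p},m}=\chi_{\bf p}\,\psi(e_{\bf p}-m),\qquad m\in\mathbb Z,\quad|m|\le2dK,
$$
form a partition of unity. There are at most $CK^{d+1}$ of them, and each is a product of $3d+2$ factors $\Theta(y)$ with $y\in\cS$.

Define the table entries $c_{m,j}=G(j+m)-S(j)$ for $j\in\mathbb Z$. They satisfy $|c_{m,j}|\le QK$. Wherever $\Gamma_{{\bf p},m}\psi(s-j)\ne0$, we have $|s-j|\le1$ and $|u-j-m|\le d+2$. Since $G$ and $S$ are $1$-Lipschitz,
\begin{equation}
\label{table}
\Bigl|G(u)-S(s)-\sum_{{\bf p},m}\Gamma_{{\bf p},m}\sum_{j\in\mathbb Z}c_{m,j}\,\psi(s-j)\Bigr|\le d+3 .
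\end{equation}

\smallskip\noindent\emph{Step 3. Folding the tables.}
The functions $X_J=\prod_i\beta^T_{i,J_i}$, $J\in\{0,\dots,B\}^d$, form a coarse partition of unity on the cube. For a residue $\rho$ modulo $3$, the intervals $[t_{i,T(k-1)},t_{i,T(k+1)}]$ with $k\equiv\rho$ are disjoint, and their endpoints are knots. Let $O_{i,\rho}\in\cS_i$ be equal to $Tk$ on the interval with index $k$. On that interval $|s_i-Tk|\le T$. For a vector $\rho=(\rho_1,\dots,\rho_d)$ of residues, put
$$
s^\rho=s-\sum_iO_{i,\rho_i}\in\cS .
$$
If $J\equiv\rho\pmod3$, then on the support of $X_J$ we have $s^\rho=s-T|J|$ and $|s^\rho|\le dT$, where $|J|=\sum_iJ_i$. Multiplying the inner sum of (\ref{table}) by $1=\sum_JX_J$ and substituting $j=T|J|+l$, we obtain the identity
\begin{equation}
\label{fold}
\sum_{j}c_{m,j}\,\psi(s-j)=\sum_\rho\sum_{|l|\le dT}a_{m,\rho,l}\,\psi(s^\rho-l),
\qquad a_{m,\rho,l}=\sum_{J\equiv\rho}c_{m,T|J|+l}\,X_J .
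\end{equation}
The right-hand side has $O(T)$ terms in place of $O(M)$.

On the cube, the affine functions and splines used so far involve only the nodes with $|k|\le5M$. By (\ref{spacing}), they are all $N^C$-tame.

\smallskip\noindent\emph{Step 4. Completing the first layer.}
By (\ref{beta}), $X_J$ is a product of $2d$ factors $\Theta(y)$ with $y$ affine. We apply Lemma~\ref{product} with $\eta=K^{-1}(B+1)^{-d}$, taking for the sum in that lemma the single term $1\cdot\psi(0)$. This gives an $N^C$-tame function $\widetilde X_J$ within $\eta$ of $X_J$, which is a combination of neurons $\sigma(v)$ with $v$ affine. We add these neurons, for all $J$, to the first layer. Their number is at most
\begin{equation}
\label{count1}
CK^3(B+1)^{4d}(\log N)^C\le CK^{16d^2+36d+3}(\log K)^C\le C\frac NK(\log K)^C .
\end{equation}
Define $\tilde a_{m,\rho,l}$ as in (\ref{fold}), with $\widetilde X_J$ in place of $X_J$. These functions are $N^C$-tame combinations of neurons of the first layer, and
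$$
|a_{m,\rho,l}-\tilde a_{m,\rho,l}|\le QK(B+1)^d\eta=Q,\qquad|\tilde a_{m,\rho,l}|\le2QK .
$$
Since the $\Gamma_{{\bf p},m}$ and the shifts of $\psi$ are partitions of unity, (\ref{table}) and (\ref{fold}) give
\begin{equation}
\label{almost}
\Bigl|G(u)-S(s)-2QK\sum_{{\bf p},m,\rho}F_{{\bf p},m,\rho}\Bigr|\le d+3+3^dQ,
\end{equation}
where
$$
F_{{\bf p},m,\rho}=\Gamma_{{\bf p},m}\sum_{|l|\le dT}\frac{\tilde a_{m,\rho,l}}{2QK}\,\psi(s^\rho-l).
$$

\smallskip\noindent\emph{Step 5. Completing the second layer.}
There are at most $CK^{d+1}$ functions $F_{{\bf p},m,\rho}$. We apply Lemma~\ref{product} to each of them, with $r=3d+2$, $R=N^C$ and $\eta=K^{-d-2}$. This adds at most $2QK\cdot CK^{d+1}\eta\le C$ to the error in (\ref{almost}). Each function $v$ produced by the lemma is an affine function of the outputs of the first layer, so $\sigma(v)$ is a neuron of the second layer. The number of these neurons is at most
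\begin{equation}
\label{count2}
CK^{d+1}\cdot T\cdot K^{3d+6}(\log N)^C\le C\frac NK(\log K)^C .
\end{equation}
For large $K$, both (\ref{count1}) and (\ref{count2}) are less than $dN$. Dividing the output by $M$, we obtain (\ref{claim}).
\end{proof}

\section{Approximation via Three or More Hidden Layers}
\label{sec4}
\subsection{Three Hidden Layers}
The gain in Theorem~\ref{two} decreases with $d$. One more layer doubles the exponent of Theorem~\ref{LS} in every dimension and keeps its constant.

\begin{theorem}
\label{three}
Every KL function $f$ satisfies
\begin{equation}
\dist\bigl(f,\NN(19(2d+1)dn,\,3)\bigr)\le\frac{C_f(2d+1)^2}{n^2},\qquad n\ge1 .
\end{equation}
\end{theorem}

It is known that two hidden layers of width $O(n)$ can produce $n^2$ pieces of a univariate spline, because one neuron of the second layer can serve $n$ intervals \cite{SYZ19,DDFHP22,H23}. We need a version in which the interval is selected by a rough estimate $y$ of the argument $z$. This allows the network for $g$ to start one layer before the networks for the $\phi_q$ have finished.

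\begin{lemma}
\label{hint}
Let $(t_k)_{k\in\mathbb Z}$ be strictly increasing, and let $v$ have oscillation at most $\delta$ on each $[t_{k-1},t_k]$. For integers $n,r\ge1$ there is a function
$$
\Lambda(z,y)=S_0(y)+\sum_{m=1}^{12r}\pm\,\sigma(\kappa z+S_m(y)),
$$
where the $S_m$ are splines on $[0,n]$ with integer knots, with the following property. If $y\in[0,n]$, and $t_{jn-r}\le z\le t_{jn+r}$ for all integers $j$ with $|y-j|<1$, then $|\Lambda(z,y)-v(z)|\le\delta$.
\end{lemma}

\begin{proof}
Let $h_j(y)=\sigma(1-|y-j|)$ for $0\le j\le n$, and let $\Delta_k=v(t_k)-v(t_{k-1})$ and $\tau_k=(t_{k-1}+t_k)/2$. For a residue $\rho$ modulo $3$ and $-r<k\le r$, put $A_{\rho,k}=\sum_{j\equiv\rho}\Delta_{jn+k}h_j$. Let $T_{\rho,k}$ be a spline with integer knots which equals $\tau_{jn+k}$ on $[j-1,j+1]$ for each $j\equiv\rho$. Choose $\kappa>0$ so that $\kappa(t_k-t_{k-1})\ge2\delta$ for $-r<k\le n^2+r$. Define
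$$
\Lambda=\sum_jv(t_{jn-r})h_j(y)+\sum_{\rho,k}\Bigl[\sigma\bigl(\kappa(z-T_{\rho,k}(y))+A_{\rho,k}(y)\bigr)-\sigma\bigl(\kappa(z-T_{\rho,k}(y))\bigr)\Bigr].
$$
For $|a|\le\delta$ we can write $\sigma(t+a)-\sigma(t)=\theta a$ with $\theta\in[0,1]$, where $\theta=1$ if $t\ge\delta$ and $\theta=0$ if $t\le-\delta$. Each residue class contains at most one $j$ with $h_j(y)>0$, and it contributes nothing if it contains none. Hence
$$
\Lambda=\sum_jh_j(y)\Bigl(v(t_{jn-r})+\sum_{-r<k\le r}\theta_{j,k}\Delta_{jn+k}\Bigr).
$$
If $h_j(y)>0$, then $z\in[t_{m-1},t_m]$ for some $m$ with $jn-r<m\le jn+r$. By the choice of $\kappa$, we have $\theta_{j,k}=1$ for $jn+k<m$ and $\theta_{j,k}=0$ for $jn+k>m$. So the expression in parentheses lies between $v(t_{m-1})$ and $v(t_m)$, and it is within $\delta$ of $v(z)$. Since $\sum_jh_j(y)=1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{three}]
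Fix $q$. Choose $0=t_0<\dots<t_{n^2}=1$ so that the values $\phi_q(t_k)$ are equally spaced. Extend this sequence to $\mathbb Z$, and extend $\phi_q$ by constants. Let $Y$ be the spline with knots $t_{jn}$ and $Y(t_{jn})=j$, $0\le j\le n$. The function $\tilde\phi=\phi_q(0)+(\phi_q(1)-\phi_q(0))Y/n$ has values in $[0,1]$ and is within $1/n$ of $\phi_q$. By Lemma~\ref{hint} with $v=\phi_q$ and $r=n$, the function $\hat\phi(x)=\Lambda(x,Y(x))$ is within $1/n^2$ of $\phi_q$. Each $S_m\circ Y$ is a spline with knots $t_{jn}$. Thus $\hat\phi$ needs $n$ neurons in the first layer, which also give $\tilde\phi$, and $12n+2$ neurons in the second.

Let $\tilde z=\sum_i\lambda_i\tilde\phi(x_i)$, $\hat z=\sum_i\lambda_i\hat\phi(x_i)$ and $y=n\tilde z/d\in[0,n]$. Then $|\hat z-z_q|\le d/n^2$ and $|\hat z-\tilde z|\le2d/n$. In particular, $|y-j|<1$ implies $|\hat z-jd/n|\le3d/n$. We apply Lemma~\ref{hint} again, now with $v=g$, the nodes $kd/n^2$, and $r=3n$. Denoting the new function by $\Lambda_g$, and the modulus of continuity of $g$ by $\omega(g,\cdot)$, we get
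\begin{equation}
\label{modulus}
|\Lambda_g(\hat z,y)-g(z_q)|\le|\Lambda_g(\hat z,y)-g(\hat z)|+|g(\hat z)-g(z_q)|\le2\,\omega(g,d/n^2).
\end{equation}
Since $y$ is available after the first layer, we can put the $n$ neurons $\sigma(y-j)$, $0\le j<n$, in the second layer. After that layer, $\hat z$ and all splines in $y$ with integer knots are available. So $\Lambda_g(\hat z,y)$ needs $36n+2$ neurons in the third layer.

For each $q$ the three widths are $dn$, $d(12n+2)+n$ and $36n+2$, and each is at most $19dn$. Summing (\ref{modulus}) over $q$ gives an error of at most $2dQC_f/n^2\le Q^2C_f/n^2$.
\end{proof}

\subsection{Deep Networks}
We now let the depth grow. This also improves Theorem~\ref{LS} in terms of the number of parameters.

\begin{theorem}
\label{deep}
There are an absolute constant $c_0$ and a constant $C=C(\alpha,H)$ such that every KL function $f$ satisfies
\begin{equation}
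\label{deeprate}
\dist\bigl(f,\NN(c_0d^2n,\,L)\bigr)\le C\,C_f\,\frac{d^2}{n^2L^2}\cdot\frac{\log(nL)}{\log n},\qquad n\ge2,\ L\ge3 .
\end{equation}
Moreover, for $n\ge n_0(\alpha,H)$ one can replace $g,\phi_0,\dots,\phi_{2d}$ in (\ref{repres}) by univariate ReLU networks, with at most $(6d+2)n$ weights and biases in total, so that the error is at most $C\,C_f\,d^2(\log n)/n^2$.
\end{theorem}

We use the following result of \cite{DDFHP22} and \cite{H23}: there is an absolute constant $c_1$ such that every spline on $[0,1]$ with at most $n^2L$ pieces belongs to $\NN(c_1n,c_1L)$. The other ingredients are digit extraction \cite{BMM98,Y18,SYZ22}, the storage of locations as digits, as in the memorization networks of \cite{VYS22}, and the median trick of \cite{LSYZ21}. We store the points at which a monotone function crosses equally spaced levels. In this way the H\"older exponent affects only the constant.

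\begin{lemma}
\label{monotone}
Let $\phi:[0,1]\to[0,1]$ be strictly increasing and satisfy (\ref{holder}). For $n\ge2$ and $L\ge1$ there is $\hat\phi\in\NN(c_2n,CL)$ with values in $[0,1]$ such that
$$
\|\phi-\hat\phi\|_\infty\le\frac{C\log(nL)}{n^2L^2\log n}.
$$
Here $c_2$ is absolute and $C=C(\alpha,H)$.
\end{lemma}

\begin{proof}
Let $\clip(t)=\sigma(t)-\sigma(t-1)$. By adding the affine function $(1-\phi(1)+\phi(0))x-\phi(0)$, we may assume that $\phi$ maps $[0,1]$ onto itself and has H\"older constant $H+1$. At the end we subtract this affine function and apply $\clip$.

Let $b$ be the least integer with $n^b\ge((H+1)n^2L^2)^{1/\alpha}$. Then $b\le C\log(nL)/\log n\le CL$. Put $R=\lceil L/b\rceil$, $M=n^2LR\le n^2L^2$ and $t_k=\phi^{-1}(k/M)$. By (\ref{holder}), $t_{k+1}-t_k\ge n^{-b}$. For $k<M$, let $\tau_k$ be $t_k$ truncated to $b$ digits in base $n$. Then $\clip(n^b(x-\tau_k))$ equals $0$ for $x\le t_{k-1}$ and $1$ for $x\ge t_{k+1}$. For $0\le j<n^2L$, let
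$$
\Phi_j(x)=\frac{jR}M+\frac1M\sum_{k=jR}^{jR+R-1}\clip\bigl(n^b(x-\tau_k)\bigr).
$$
If $x\in[t_k,t_{k+1}]$ and $jR\le k\le jR+R$, then both $\Phi_j(x)$ and $\phi(x)$ lie in $[k/M,(k+2)/M]$. Hence $|\Phi_j-\phi|\le2/M$ on $[t_{jR},t_{jR+R+1}]$, where we set $t_{M+1}=1$.

Let $y_j\in[0,1)$ be the number whose $Rb$ digits are those of $\tau_{jR},\dots,\tau_{jR+R-1}$, in this order. One network computes $\Phi_j(x)$ from $(x,jR/M,y_j)$ for all $j$. Indeed, on the numbers $y\in[0,1)$ with $Rb$ digits, $\lfloor ny\rfloor$ agrees with a spline having a steep ramp just to the left of each of $1/n,\dots,(n-1)/n$. So one layer of width $O(n)$ gives the leading digit and the remainder $ny-\lfloor ny\rfloor$. In $b$ layers we recover the next $\tau_k$, and one more layer adds its term to the sum. The depth is $R(b+1)\le CL$.

For $1\le j<n^2L$, remove the first open third of $[t_{jR},t_{jR+1}]$ from $[0,1]$. This leaves $n^2L$ closed intervals, and the one with index $j$ lies in $[t_{jR},t_{jR+R+1}]$. Two splines with at most $2n^2L$ pieces take the values $jR/M$ and $y_j$ on this interval. By the result quoted above, they need width $O(n)$ and depth $O(L)$. Composing them with the previous network, we approximate $\phi$ within $2/M$ outside the removed intervals.

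Repeat this construction with the second and the last open thirds. At each point at least two of the three networks are within $2/M$ of $\phi$, and therefore so is their median. The median is the sum minus the maximum and the minimum, so it costs two more layers. Finally, $2/M\le2b/(n^2L^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{deep}]
Let $C_f=1$. We apply Lemma~\ref{monotone}, with $L'$ in place of $L$, to each $\phi_q$. We also apply it to $(g(dt)-g(0)+2dt)/(3d)$, which is a strictly increasing $1$-Lipschitz map of $[0,1]$ into itself. Let $\epsilon$ be the largest of the error bounds. We obtain networks $\hat\phi_q$ within $\epsilon$ of $\phi_q$, and a network $\hat g$ within $3d\epsilon$ of $g$ on $[0,d]$. The sum $\hat z_q=\sum_i\lambda_i\hat\phi_q(x_i)$ lies in $[0,d]$, and we give it one neuron of its own. Then
$$
\Bigl|f-\sum_q\hat g(\hat z_q)\Bigr|\le4dQ\epsilon .
$$
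This network has width $O(d^2n)$ and depth at most $C_0L'$, with $C_0=C_0(\alpha,H)$. For $L\ge C_0$, the choice $L'=\lfloor L/C_0\rfloor$ gives (\ref{deeprate}). For $3\le L<C_0$, it follows from Theorem~\ref{three}.

For the last assertion, use Lemma~\ref{monotone} with $2$ in place of $n$. Each of the $2d+2$ univariate networks then has at most $CL'$ weights and biases, and $\epsilon\le C\log(2L')/L'^2$. It remains to take $L'=\lfloor n/C\rfloor$.
\end{proof}

\subsection{Outer Functions which are not Lipschitz}
For an arbitrary continuous outer function, Lai and Shen \cite{LS21} proved the error bound $(2d+1)^2\omega(g,1/n)$. Our estimate (\ref{modulus}) uses only the continuity of $g$. Since $\omega(g,d/n^2)\le d\,\omega(g,1/n^2)$, we conclude the following.

\begin{corollary}
Every $f$ of the form (\ref{repres}) with $g\in C[0,d]$ satisfies
$$
\dist\bigl(f,\NN(19(2d+1)dn,\,3)\bigr)\le(2d+1)^2\,\omega(g,1/n^2).
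$$
\end{corollary}

\section{Lower Bounds on the Rate of Approximation}
\label{sec5}
By an \emph{architecture} $\cA$ we mean the set of functions computed by a ReLU network with $L\ge1$ hidden layers and $U$ neurons in total, whose weights and biases are fixed affine functions of $P\ge1$ real parameters. We put $W=P+U$. This covers $\NN(w,L)$, and also the networks with shared weights in Theorems~\ref{LS} and~\ref{deep}.

\subsection{Networks of Arbitrary Depth}
We first show that the exponent $2$ in Theorems~\ref{three} and~\ref{deep} is optimal for every choice of the inner functions.

\begin{theorem}
\label{every}
For any fixed $\lambda_i$ and $\phi_q$ as in Section~\ref{sec2}, there is $c>0$ such that every architecture satisfies
$$
\sup_{C_f\le1}\dist(f,\cA)\ge c\max\Bigl\{\frac1{PL\log W},\ \frac1{W^2}\Bigr\}.
$$
\end{theorem}

The proof rests on a standard count from \cite{GJ95,BMM98}, which we include because our weights may be shared.

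\begin{lemma}
\label{signs}
Given $m$ points $\bfx^j$ and numbers $y_j$, the number $\Pi$ of sign vectors of $(F(\bfx^j)-y_j)_{j\le m}$, $F\in\cA$, satisfies
$\log\Pi\le C\min\{PL\log(mW),\ P(W+\log m)\}$ with an absolute constant $C$.
\end{lemma}

\begin{proof}
By Warren's theorem \cite{W68} (see also \cite{GJ95}), $k$ real polynomials of degree at most $D$ in $P$ variables have at most $(CDk)^P$ sign vectors in $\{-1,0,1\}^k$. Once the signs in the earlier layers are fixed at all $m$ points, the inputs to the next layer are at most $mU$ polynomials of degree at most $L+1$ in the parameters. Hence $\Pi\le(C(L+1)mU)^{P(L+1)}$. Alternatively, list the $U+1$ polynomials belonging to each point and each of the $2^U$ activation patterns. Their signs determine the sign vector, so $\Pi\le(C(L+1)m(U+1)2^U)^P$. Since $L\le U$, both bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{every}]
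The range of $z_0$ is an interval $[\tau_0,\tau_0+\ell]$ with $\ell>0$. Let $h=\ell/M$ and $\tau_j=\tau_0+jh$, and choose $\bfx^j$ with $z_0(\bfx^j)=\tau_j$ for $1\le j\le M$. Put
$$
b_k(t)=\sigma(1-|t-\tau_k|/h),\qquad A_{jk}=\sum_qb_k(z_q(\bfx^j)).
$$
The matrix $A$ is nonnegative, $A_{jj}\ge1$, and its row sums are at most $Q$. Select each index independently with probability $1/(4Q)$. For a selected $j$, the sum of $A_{jk}$ over the other selected $k$ has mean at most $1/4$, so it is at most $1/2$ with probability at least $1/2$. Hence there is a set $I$ with $|I|\ge M/(8Q)$ and $\sum_{k\in I\setminus\{j\}}A_{jk}\le1/2$ for all $j\in I$.

For any signs $\epsilon_k$, the outer function $g=\frac h2\sum_{k\in I}\epsilon_kb_k$ is $1$-Lipschitz, and $\epsilon_jf(\bfx^j)\ge h/4$ for $j\in I$. If the supremum in the theorem is less than $h/4$, it follows that $2^{M/(8Q)}\le\Pi$, with $m=M$. For a large constant $C_1$, this contradicts Lemma~\ref{signs} when $M=\lceil C_1PL\log W\rceil$, and also when $M=\lceil C_1W^2\rceil$.
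\end{proof}

The upper bounds in this paper depend on the inner functions only through $\alpha$ and $H$, so we now compare them with the worst case. For the rest of the section, fix $0<\alpha<1$, $H\ge3Q$, and positive, rationally independent $\lambda_i$ with sum $1$. Constants may depend on these and on $d$. Let
$$
E(\cA)=\sup\dist(f,\cA),
$$
where the supremum is over all \emph{universal} inner functions satisfying (\ref{holder}) and all corresponding KL functions with $C_f\le1$.

\begin{theorem}
\label{worst}
Every architecture satisfies
$$
E(\cA)\ge c\max\Bigl\{\frac1{PL+U},\ \frac{\log W}{W^2}\Bigr\}.
$$
In particular, $E(\NN(w,L))\ge c/(wL)^2$ and $E(\mathcal K_{n,n})\ge c/n$.
\end{theorem}

Thus Theorem~\ref{three} is sharp, and so is (\ref{deeprate}) whenever $L$ is at most a fixed power of $n$. The rate $(\log n)/n^2$ is sharp for networks with $O(n)$ parameters and neurons.

To produce universal inner functions, we use Kahane's form of the KST \cite{K75}. For $\lambda_i$ as above, it says that the strictly increasing universal tuples $(\phi_0,\dots,\phi_{2d})$ are residual, and hence uniformly dense, among the tuples of continuous nondecreasing maps of $[0,1]$ onto itself.

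\begin{lemma}
\label{transfer}
Let $h$ be a nondecreasing map of $[0,1]$ onto itself with $|h(x)-h(y)|\le3|x-y|^\alpha$, and let $g$ be $1$-Lipschitz. Then
$E(\cA)\ge\dist\bigl(Q\,g(\sum_i\lambda_ih(x_i)),\cA\bigr)$.
\end{lemma}

\begin{proof}
Take strictly increasing universal $\phi_q$ which map $[0,1]$ onto itself and are within $\delta$ of the identity. Let $\bar\phi$ be their mean, and let $h_\delta(x)=(1-\delta)h(x)+\delta x$. The functions $\phi_q\circ\bar\phi^{-1}\circ h_\delta$ are strictly increasing. They are universal, because $\bar\phi^{-1}\circ h_\delta$ is a homeomorphism of $[0,1]$. Their sum is $Qh_\delta$, so by monotonicity each has H\"older constant at most $3Q$. They converge uniformly to $h$ as $\delta\to0$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{worst}]
Let $M$ be large and $T=\lfloor M^{1/\alpha-1}\rfloor$, so that $\log T\ge c\log M$. Divide $[0,1]$ into $M$ equal intervals, and each of them into $T$ equal parts. Choose one part in each interval. Let $h$ start at $0$, rise linearly by $1/M$ on each chosen part, and be constant elsewhere. For $r=|x-y|$ we have
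$$
|h(x)-h(y)|\le\min(Tr,\ r+2/M)\le3r^\alpha,
$$
as one sees by treating $r\le M^{-1/\alpha}$ and $r>M^{-1/\alpha}$ separately.

Suppose $E(\cA)<Q/(2M)$. By Lemma~\ref{transfer} with $g(t)=t$, for each of the $T^M$ functions $h$ there is $F\in\cA$ with $|F(t,\dots,t)-Qh(t)|<Q/(2M)$. At the right endpoints of the parts of the $k$th interval, $h$ equals $(k-1)/M$ or $k/M$. So the signs of $F(t,\dots,t)-Q(k-\frac12)/M$ at these points, for all $k$, determine $h$. Lemma~\ref{signs} with $m=MT\le M^{1/\alpha}$ gives
$$
M\log M\le C\min\{PL\log(MW),\ W(W+\log M)\}.
$$
If $M\ge W$, this implies $M\le C\min\{PL,\ W^2/\log W\}$. For a large constant $C_1$, the last inequality fails when $M=\lceil C_1(PL+U)\rceil$, and also when $M=\lceil C_1W^2/\log W\rceil$. This proves the first assertion. For $\NN(w,L)$ we have $P\le Cw^2L$ and $U=wL$. For $\mathcal K_{n,n}$ we have $L=2$ and $P,U\le Cn$.
\end{proof}

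\subsection{Networks with Two Hidden Layers}
Finally, we show that the gain in Theorem~\ref{two} must tend to zero as $d\to\infty$.

\begin{theorem}
\label{twolower}
For all $w\ge1$ we have $E(\NN(w,2))\ge c\,w^{-1-5/(d-1)}$. Consequently, for $d\ge7$, three is the least number of hidden layers for which width $O(n)$ gives the worst-case rate $O(1/n^2)$.
\end{theorem}

We first pass to a cube on which the first layer is affine; a related localization appears in \cite{S26}. We then annihilate the second layer by a homogeneous polynomial vanishing on its directions, which is a classical device for ridge functions (cf. \cite{LP93}). See \cite{ZR26} for another recent use of derivatives of test functions against unbounded weights.

\begin{proof}
Let $m=dw+1$, and let $D$ be the least integer with $\binom{D+d-1}{d-1}>w$. Then $1\le D\le Cw^{1/(d-1)}$. Put $K=2dD^2$ and $\delta=1/(mK)$. Divide $[0,1]$ into $m$ equal intervals, and each of them into $K$ parts of length $\delta$. Let $h$ be the spline with $h(0)=0$ and slope
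$$
a_k=\frac12+\frac{k-1/2}{K}
$$
on the $k$th part of each interval. The slopes have mean $1$ and are less than $3/2$, so Lemma~\ref{transfer} applies to $h$. We take $g(t)=\sin(\omega t)/\omega$ with $\omega=C_1D^3/\delta$, where $C_1$ is a large constant. Since $\omega\le CwD^5$, it is enough to prove that
\begin{equation}
\label{goal}
\|f_0-F\|_\infty\ge\frac1{32}\quad\hbox{for all }F\in\NN(w,2),\qquad f_0(\bfx)=\sin\Bigl(\omega\sum_i\lambda_ih(x_i)\Bigr).
\end{equation}

A hyperplane meets at most $dm^{d-1}$ of the $m^d$ open grid cubes of side $1/m$. Indeed, it is a graph over $d-1$ of the coordinates with all slopes at most $1$ in absolute value, so it meets at most $d$ cubes in each column. Since $m>dw$, there is a cube $\Omega_0$ on which every neuron of the first layer of $F$ is affine. On $\Omega_0$ we have
$$
F=c'+\sum_{k=1}^wc'_k\,\sigma(v_k\cdot\bfx+b_k).
$$
By the choice of $D$, there is a nonzero real homogeneous polynomial $p$ of degree $D$ which vanishes at all the $v_k$. Then $p(\partial)F=0$ on $\Omega_0$ in the sense of distributions.

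Normalize $p$ so that $p_\lambda(y)=p(\lambda_1y_1,\dots,\lambda_dy_d)$ has maximum modulus $1$ on $[\frac12,\frac32]^d$. Markov's inequality gives $|\partial^\nu p_\lambda|\le(2D^2)^{|\nu|}$ on this box. Every point of $[\frac12,\frac32]$ is within $1/(2K)$ of some $a_k$, and $d\cdot2D^2/(2K)=1/2$. Hence some $\xi=(\lambda_1a_{k_1},\dots,\lambda_da_{k_d})$ satisfies
$$
\tfrac12\le|p(\xi)|\le1,\qquad|\partial^\nu p(\xi)|\le(CD^2)^{|\nu|}.
$$
By the definition of $h$, there is a cube $\Omega\subset\Omega_0$ of side $\delta$ on which $f_0=\sin(\omega\xi\cdot\bfx+\theta)$ for some $\theta$.

Let $V\in C_c^\infty(\Omega)$ be a translate of the $D$-fold convolution of a fixed smooth probability density, rescaled to a cube of side $\delta/(2D)$. Putting each derivative on a different factor, we get $\|\partial^\nu V\|_1\le(CD/\delta)^{|\nu|}$ for $|\nu|\le D$. By the Leibniz formula,
$$
\mu:=(-{\rm i}\omega)^{-D}p(\partial)\bigl(e^{-{\rm i}\omega\xi\cdot\bfx}V\bigr)=e^{-{\rm i}\omega\xi\cdot\bfx}\bigl(p(\xi)V+\varrho\bigr),\qquad
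\varrho=\sum_{1\le|\nu|\le D}\frac{\partial^\nu p(\xi)\,\partial^\nu V}{\nu!\,(-{\rm i}\omega)^{|\nu|}} .
$$
We have $\|\varrho\|_1\le e^{C/C_1}-1$. Also, one integration by parts gives $|\int e^{-2{\rm i}\omega\xi\cdot\bfx}V|\le C/C_1$. We choose $C_1$ so that these two quantities are at most $1/16$ and $1/2$, respectively. Then $\|\mu\|_1\le2$. Writing the sine in terms of exponentials, we find $|\int f_0\,e^{-{\rm i}\omega\xi\cdot\bfx}V|\ge1/4$, and therefore $|\int f_0\mu|\ge1/8-1/16=1/16$. On the other hand, $\int F\mu=0$ because $p(\partial)F=0$ on $\Omega$. This proves (\ref{goal}).
\end{proof}

We close with two remarks on the scope of these results.

\begin{remark}
Theorem~\ref{two} keeps the depth and width of Theorem~\ref{LS}, but it gives up the sharing of weights and so has more parameters. This cannot be avoided: by Theorem~\ref{worst}, no architecture of bounded depth with $O(n)$ parameters and neurons beats $1/n$ in the worst case. Also, our proof of Theorem~\ref{two} does not give a constant which is polynomial in $d$, whereas the constants in Theorems~\ref{three} and~\ref{deep} are quadratic in $d$ for fixed $\alpha$ and $H$. All three constructions may use large weights.
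\end{remark}

\begin{remark}
We have not found the exact exponent for two hidden layers. Theorems~\ref{two} and~\ref{twolower} place it between $1+1/(4d+5)^2$ and $1+5/(d-1)$. We do not know whether its excess over $1$ is of order $1/d^2$, of order $1/d$, or in between.
\end{remark}

\end{document}
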